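# Positive polynomials on equality-constrained domains: when must the constraints be squared?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a closed subset of a pointed convex cone. Peña, Vera and Zuluaga showed that, up to closure and under a condition at infinity, every polynomial of degree $d$ that is non-negative on the zeros of $h$ in $S$ is congruent modulo $h$ to a polynomial of degree at most $d$ that is non-negative on $S$. They assume that $h\ge0$ on $S$ or that $d\ge2\deg h$. In one variable, Gaussian quadrature beats the factor two. We ask whether this can happen in several variables.

It cannot happen for equations of maximal degree at least three that define a reduced irreducible projective complete intersection of dimension at least two with a smooth point in the interior of $S$. For one arbitrary equation on a full-dimensional convex $S\subseteq\mathbb R^n$, $n\ge2$, we find every degree $d\ge\max\{\deg h,2\}$ in which the certificate holds. Some non-zero multiple of $h$ of degree at most $d$ must be non-negative on $S$, apart from three explicit families with $d\le3$. We deduce sharp degree bounds for completely positive reformulations of such problems, and we determine which orthogonal polynomials on convex bodies always carry a Gaussian cubature formula on their zero set.

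## 1 Introduction

The usual way to account for an equation $h=0$ in a proof of non-negativity is to add a multiple of $h$. Farkas' Lemma does this for an affine equation, and the S-lemma with equality [14] does it for a quadratic one. Neither raises the degree, and in both $h$ may change sign.

For equations of higher degree, Peña, Vera and Zuluaga gave a certificate of this kind on compact sets [10] and then on unbounded sets [11]. It underlies their extension [11, 12] of Burer's completely positive reformulation [3]. They handle a sign-changing equation by squaring it, which doubles the degree. The same factor appears in the later certificates of Kuryatnikova, Vera and Zuluaga [8]. An example with two quadratic equations shows that squaring cannot always be avoided [11, Section 5.4], and Jukic [7] gives counterexamples to a higher-degree S-lemma for inequalities.

Such examples do not say *which* equations can be treated more cheaply. We show that, in two broad settings, there are almost none. The lower bounds hold for every system in these settings, rather than for a worst-case or generic one. For a single equation on a convex set, the exceptions are the S-lemma for an ellipsoid, a cubic certificate on a solid ellipsoid, and a cubic certificate for conics through the vertices of a triangle or quadrilateral.

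The hardest degree is $2\deg h-1$. There the question is dual to asking whether the zero set of one orthogonal polynomial carries a positive cubature formula of that degree. This happens for special measures, as in the formula of Bojanov and Petrova on the disc [2]. It is a weaker demand than the existence of a Gaussian formula on the common zeros of all orthogonal polynomials of a given degree (see [9]). It also differs from quadrature for measures already supported on a curve [13].

Our basic device, forcing a non-negative polynomial to factor by prescribing its zeros, goes back to Hilbert [5]. In the plane we combine it with a residue count on a real algebraic curve.

Section 2 states the two main theorems. Section 3 applies them to convexification and cubature. Section 4 constructs the exceptional certificates. Section 5 proves the theorems, except for the planar case in degree $2\deg h-1$, which occupies Section 6.

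## 2 The degree threshold

Write $\mathbb R_d[x]$ for the real polynomials of degree at most $d$ in $n$ variables, and $\mathcal P_d(A)$ for those that are non-negative on $A$. Throughout, $S\subseteq\mathbb R^n$ is closed and lies in a translate of a closed convex pointed cone. This covers all compact sets and all line-free closed convex sets.

Let $h=(h_1,\dots,h_m)$ consist of non-constant polynomials, let $k=\deg h_m$ be the largest of their degrees, and let $d\ge\max\{k,2\}$. Put
$$Z=S\cap h^{-1}(0),\qquad I_d=\sum_{i=1}^m h_i\,\mathbb R_{d-\deg h_i}[x].$$
We study the identity
$$\mathcal P_d(Z)=\operatorname{closure}\big(\mathcal P_d(S)+I_d\big).\tag{1}$$
The condition at infinity from [11] is
$$Z^\infty=S^\infty\cap\tilde h^{-1}(0).\tag{2}$$
Here $\tilde h$ lists the top-degree parts of the $h_i$. The horizon cone $A^\infty$ consists of $0$ and all limits of $\lambda_\nu x_\nu$ with $x_\nu\in A$ and $\lambda_\nu\downarrow0$.

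**Example 1.** Let $S$ be a compact interval containing $k$ distinct zeros $z_i$ of a univariate $h$ of degree $k$, with Lagrange polynomials $L_i$. Every $p$ is congruent to $\sum p(z_i)L_i^2$ modulo $h$, so (1) holds for $d=2k-1$. The dual statement is Gaussian quadrature.

Now let $h=x_1^2+x_2^2-1$, let $S$ be the disc of radius $2$, and take $p=x_2^2(1-x_1)$. Suppose $p+hq\ge0$ on $S$ with $q$ affine. The gradient must vanish at $(\pm1,0)$, so $q=cx_2$. Non-negativity across the line $x_2=0$ then forces $c=0$. But $p(3/2,1)<0$, so no such $q$ exists.

Call $z\in Z$ *regular* if $z\in\operatorname{int}S$ and $\nabla h_1(z),\dots,\nabla h_m(z)$ are linearly independent.

**Theorem 2.** *Assume that $m<n$, that $k\ge3$, that the homogenizations of $h_1,\dots,h_m$ generate a prime ideal of $\mathbb R[x_0,\dots,x_n]$, and that there is a regular point. If $m=n-1$, assume also that $d\ne2k-1$. Then (1) holds if and only if (2) holds and $d\ge2k$.*

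*Proof.* See Section 5. □

The ideal is prime, for instance, if the equations define a smooth complex projective complete intersection. The set $S$ need not be convex or connected.

For the second theorem we use the compactification of [11]. If $S$ is compact, put $\bar S=S$ and $\bar h=h$. Otherwise translate $S$ into a pointed cone $K$. Choose $w$ such that $w^{\mathrm T}x>0$ on $K\setminus\{0\}$ and $1+w^{\mathrm T}x$ divides no $h_i$. Put
$$\bar S=\operatorname{closure}\Big\{\frac{x}{1+w^{\mathrm T}x}:x\in S\Big\},\qquad \bar h_i(y)=(1-w^{\mathrm T}y)^{\deg h_i}\,h_i\Big(\frac{y}{1-w^{\mathrm T}y}\Big).$$

**Theorem 3.** *Assume that $m=1$, that $n\ge2$, and that $S$ is convex with non-empty interior. Let $\gamma$ be the least degree of a polynomial $q\ne0$ with $hq\ge0$ on $S$. Then (1) holds if and only if (2) holds and either $d\ge k+\gamma$ or one of the following occurs.*

(a) *$k=d=2$, and $\bar h^{-1}(0)$ is an ellipsoid contained in $\bar S$.*

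(b) *$k=d=3$, and $\bar h=\lambda u$, where $\lambda$ is affine, $u$ is quadratic, and $\bar S=\{u\ge0\}$ is a solid ellipsoid.*

(c) *$n=k=2$, $d=3$, and $\bar S$ is a triangle or quadrilateral at whose vertices $\bar h$ vanishes.*

*Proof.* See Sections 4–6. □

The necessity of (2), and the sufficiency of $d\ge2k$ or $d\ge k+\gamma$, are essentially in [11]. The lower bounds and the classification are the subject of this paper. We do not classify systems of several quadrics. For curves in degree $2k-1$, we treat only the setting of Theorem 3.

The number $\gamma$ can be read from the factors of $h$. In particular, $\gamma=k$ if $h$ is irreducible and changes sign on $S$.

**Proposition 4.** *In the setting of Theorem 3, let $g$ be the product of the distinct irreducible factors of $h$ that have odd multiplicity and a non-singular zero in $\operatorname{int}S$. Then $\gamma=\deg g$.*

*Proof.* For each factor of $g$, the points of $\operatorname{int}S$ across which $h$ changes sign are Zariski dense in its zero set. So $hq\ge0$ on $S$ implies $g\mid q$. Conversely, $hg$ is a square times factors whose zero sets in $\operatorname{int}S$ have dimension at most $n-2$. These sets do not disconnect $\operatorname{int}S$, so $hg$ has constant sign. □

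## 3 Consequences for convexification and cubature

The convexification of $\inf\{p(x):x\in Z\}$ in degree $d$, with all available multiples of the equations included, is
$$\inf\{Y(p):\ Y\in\mathcal P_d(S)^*,\ Y(I_d)=0,\ Y(1)=1\}.\tag{3}$$
For $S=\mathbb R^n_+$ this is a linear program over completely positive tensors of order $d$.

**Corollary 5.** *Assume $Z\neq\emptyset$. Then (3) equals $\inf_Zp$ for all $p\in\mathbb R_d[x]$ if and only if (1) holds. In particular, under (2) and the hypotheses of Theorem 2, this happens exactly when $d\ge2k$.*

*Proof.* Let $\mathcal C$ be the right side of (1). We have $Y(1)\ge0$ on $\mathcal C^*$, and (3) is feasible. Hence $\mathcal C^*$ is the closed cone generated by the feasible set. So (3) is at least $v$ exactly when $p-v\in\mathcal C$, whereas $\inf_Zp\ge v$ exactly when $p-v\in\mathcal P_d(Z)$. □

Call a finite positive measure $\mu$ with support $S$ *orthogonalizing* if $\int hq\,d\mu=0$ for all $q\in\mathbb R_{k-1}[x]$.

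**Corollary 6.** *Let $S\subset\mathbb R^n$ be a convex body, $n\ge2$. Let $h$ be a polynomial of degree $k\ge2$ that has an orthogonalizing measure. The following are equivalent.*

(i) *Every orthogonalizing measure has a cubature formula of degree $2k-1$ with positive weights and nodes in $Z$.*

(ii) *$n=k=2$, and $S$ is a triangle or quadrilateral with vertices in $Z$.*

*Proof.* Orthogonality gives $\gamma=k$. By Theorem 3, (ii) is then equivalent to (1) with $d=2k-1$. For compact $A$, the cone $\mathcal P_d(A)^*$ consists of the non-negative combinations of evaluations at points of $A$. So (1) implies (i).

If (1) fails, separation gives $p\in\mathcal P_d(Z)$ and a finitely supported positive measure on $S$ that annihilates $I_d$ and gives $p$ a negative integral. Adding a small multiple of an orthogonalizing measure contradicts (i). □

## 4 The three exceptional certificates

In this section $S$ is a convex body and $m=1$.

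**Lemma 7.** *Let $n=k=\gamma=2$ and $S=\operatorname{conv}Z$. Then $h^{-1}(0)$ is either two crossing lines or a hyperbola. In the second case $Z$ consists of one compact arc, possibly a point, on each branch. In both cases $S$ is a triangle or quadrilateral with vertices in $Z$.*

*Proof.* The polynomial $h$ changes sign on $\operatorname{conv}Z$. This excludes ellipses, parabolas and parallel lines, and it forces $Z$ to meet both branches of a hyperbola. For crossing lines, $Z$ is a union of two segments.

Write a hyperbola as $\{(t,1/t)\}$. Affine functions restrict to $Q(t)/t$ with $\deg Q\le2$. For $t_0<0<t_1<t<t_2$, the third divided difference of $Q$ at these four values vanishes. This expresses the point $t$ as a convex combination of the other three. The same holds with the branches exchanged. So $Z$ is an arc on each branch, and $S$ is the convex hull of their endpoints. □

**Proposition 8.** *Identity (1) holds in cases (a), (b) and (c), with $\bar S=S$, whenever $d<k+\gamma$.*

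*Proof.* (a) The S-lemma with equality [14] says the following. If $h$ has degree exactly two and takes both signs, then for each $p\in\mathcal P_2(h^{-1}(0))$ there is a constant $c$ with $p+ch\ge0$ on $\mathbb R^n$. This gives (1).

(b) Let $p\in\mathcal P_3(Z)$, and take $x,y\in S$ with $h(x)>0>h(y)$. Their line meets $Z$ in three points, in the order $z_1,x,z_2,y,z_3$. The fourth divided difference gives positive constants such that
$$\alpha F(x)+\beta F(y)=\alpha_1F(z_1)+\alpha_2F(z_2)+\alpha_3F(z_3)\qquad(F\in\mathbb R_3[x]).$$
Taking $F=h$ and $F=p$ yields $p(x)/h(x)\ge p(y)/h(y)$. Any $c$ separating these two families of quotients satisfies $p-ch\ge0$ on $S$.

(c) Here $\gamma=2$, so Lemma 7 applies. First consider the hyperbola $(t,1/t)$, and let $I_-\subset(-\infty,0)$ and $I_+\subset(0,\infty)$ be the parameter intervals of $Z$. Elements of $\mathcal P_3(Z)$ restrict to $P(t)/t^3$, where $\deg P\le6$ and $tP(t)\ge0$ on $I_-\cup I_+$. These $P$ form a closed pointed cone.

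Let $P$ be extreme. Count its zeros in $I_-\cup I_+$ with multiplicity, but count a one-point interval at most once. There must be six. Otherwise let $N$ have exactly these zeros. Then $P\pm\epsilon N$ and $P\pm\epsilon tN$ lie in the cone for small $\epsilon$, contradicting extremality.

Thus $P=QR^2$, where $Q$ has even degree, its zeros are simple and are endpoints of the intervals, and $tQ\ge0$ on both intervals. If $\deg Q$ were $0$ or $4$, then $Q$ would have the same sign on both. So $\deg Q=\deg R=2$, and
$$P/t^3=(Q/t)(R/t)^2.$$
Both $Q/t$ and $R/t$ are restrictions of affine functions. The first is non-negative on $Z$, hence on $S$. This proves (1) for hyperbolas.

Two crossing lines must be the diagonals of a quadrilateral $S$, since both meet its interior. Choose irreducible conics $h_\nu\to h$ through the four vertices. For large $\nu$ they change sign on $S$, so they are hyperbolas. Given $p\in\mathcal P_3(Z)$ and $\epsilon>0$, for large $\nu$ we obtain affine $q_\nu$ with $p+\epsilon+h_\nu q_\nu\ge0$ on $S$. The $q_\nu$ are bounded, since otherwise a normalized limit would contradict $\gamma=2$. Let $\nu\to\infty$ and then $\epsilon\to0$. □

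## 5 Proofs of Theorem 2 and Theorem 3

### 5.1 Reduction to compact sets

The map $p\mapsto(1-w^{\mathrm T}y)^d\,p\big(y/(1-w^{\mathrm T}y)\big)$ is a linear automorphism of the polynomials of degree at most $d$. It sends $\mathcal P_d(S)$ to $\mathcal P_d(\bar S)$, $\mathcal P_d(Z)$ to $\mathcal P_d(\bar Z)$, and $I_d$ to the corresponding space for $\bar h$. It comes from a projective change of coordinates, which preserves the degrees of the $h_i$, the number $\gamma$, and the hypotheses of both theorems.

The points of $\bar S$ with $w^{\mathrm T}y=1$ are the normalized directions in $S^\infty$, and $\bar h=\tilde h$ at these points. So (2) says that $\bar Z=\bar S\cap\bar h^{-1}(0)$. Suppose this fails at a point $y^0$. For small $\epsilon>0$, the polynomial $\|y-y^0\|^2-\epsilon$ then belongs to the left side of the transformed identity (1) but not to its right side. This is the argument of [11, Section 7].

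**From now on $S$ is compact.** For $p\in\mathcal P_d(Z)$ and $\epsilon>0$, we have $p+\epsilon+M\sum h_i^2\ge0$ on $S$ when $M$ is large. So $d\ge2k$ suffices. In Theorem 3 we may replace $h^2$ by $\pm hg$, so $d\ge k+\gamma$ suffices. Together with Proposition 8, this proves both "if" statements.

### 5.2 Rigid sets

Call a compact set $T$ *rigid* if every element of $I_d$ that is non-negative on $T$ vanishes on $T$. Let $\|\cdot\|_T$ be the supremum norm on $T$.

**Lemma 9.** *Let $T$ be rigid.*

(i) *There is a constant $c$ such that $\|u\|_T\le c\|p\|_T$ whenever $u\in I_d$ and $p+u\ge0$ on $T$. Hence $\mathcal P_d(T)+I_d$ is closed.*

(ii) *Assume (1), and let $T=S\cap F^{-1}(0)$ with $F\in\mathcal P_d(S)$. Then $\mathcal P_d(T\cap Z)=\mathcal P_d(T)+I_d$. Moreover, every $p\in\mathbb R_d[x]$ that vanishes on $T\cap Z$ agrees on $T$ with an element of $I_d$.*

*Proof.* (i) Compactness of the unit sphere of $I_d|_T$ gives $c>0$ with $\min_Tu\le-\|u\|_T/c$ for all $u\in I_d$.

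(ii) Let $p\in\mathcal P_d(T\cap Z)$ and $\epsilon>0$. For large $M$ we have $p+\epsilon+MF\in\mathcal P_d(Z)$. Apply (1), restrict to $T$, and use (i).

If $p$ vanishes on $T\cap Z$, choose $u_1,u_2\in I_d$ with $p+u_1\ge0$ and $-p+u_2\ge0$ on $T$. Their sum vanishes on $T$ by rigidity, so both vanish there. □

### 5.3 Forcing the multipliers

Put $s=d-k$. In this subsection we assume (1) and one of the following.

* **Setting A:** the hypotheses of Theorem 2 hold, and $s<k$. Let $J$ be the ideal generated by the homogenized $h_i$.
* **Setting B:** the hypotheses of Theorem 3 hold, and $s<\gamma$. Let $J$ be generated by the homogenization of $g$.

In Setting B the set $S$ is rigid. Lemma 9(ii), with $F=0$, shows that $h$ divides its own square-free part. So $h$ is square-free.

In both settings, let $V$ be the complex projective variety of $J$. It is a reduced complete intersection of dimension $n-m\ge1$. We use two standard facts.

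* A real neighbourhood of a smooth real point is Zariski dense in the component containing it. A variety that is irreducible over $\mathbb R$ and has such a point is irreducible over $\mathbb C$ [1]. So the regular points are Zariski dense in $V$.
* For a generic form $f$ of positive degree, $J+(f)$ is radical, and $f=0$ meets $V$ transversally on a dense subset of the intersection. If $\dim V\ge2$, it cuts each component of $V$ in an irreducible variety. These statements follow from Bertini's theorems and the unmixedness of complete intersections [4, 6].

Let $W$ be the real zero set of those $h_i$ with degree less than $k$. If there are none, $W=\mathbb R^n$. Put $T_0=S\cap W$, and let $\sum'$ denote summation over the $h_i$ of degree $k$. Note that
$$\text{every form in }J\text{ of degree at most }s\text{ vanishes on }W.\tag{4}$$

Say that $f$ is *transversal* at a regular point $z$ if $f(z)=0$ and $\nabla f(z),\nabla h_1(z),\dots,\nabla h_m(z)$ are independent. The $h_i$, together with any transversal $f$, form part of a local coordinate system at $z$. This gives three observations.

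**(O1)** If $p(z)=0$, $\nabla p(z)=0$, and $p+\sum'h_iq_i\ge0$ on $W$ near $z$, then all $q_i(z)=0$.

**(O2)** If $f$ is transversal at $z$ and $f\cdot(fr+\sum'h_iq_i)\ge0$ on $W$ near $z$, then all $q_i(z)=0$. Indeed, $\sum'h_iq_i$ must vanish on $W\cap f^{-1}(0)$ near $z$.

**(O3)** If $f$ is transversal somewhere, there is $r\in\mathcal P_2(Z)$ such that $f^2r$ takes a negative value on $T_0$. Take $r=\|x-a\|^2-\epsilon$, where $a\in T_0\setminus Z$ and $f(a)\ne0$.

By (O1) with $p=0$ and by (4), the set $T_0$ is rigid. So (1) and Lemma 9(i) give:
$$\text{for each }p\in\mathcal P_d(Z)\text{ there are }q_i\in\mathbb R_s[x]\text{ with }p+{\sum}'h_iq_i\ge0\text{ on }T_0.\tag{5}$$

**Lemma 10.** *Let $s\ge1$, and let $N+1$ be the dimension of $\mathbb R_s[x]$ modulo $J$. There are $f\in\mathbb R_s[x]$ and a set $D$ of $N$ regular points with the following properties. The polynomial $f$ is transversal at each point of $D$. Every $q\in\mathbb R_s[x]$ vanishing on $D$ is a constant multiple of $f$ modulo $J$.*

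*Proof.* First allow complex points, and take $f$ generic. The finite points of $V\cap\{f=0\}$ at which $\nabla f,\nabla h_1,\dots,\nabla h_m$ are independent are dense in that intersection. Since $J+(f)$ is radical, a polynomial of degree at most $s$ vanishing at all of them is a constant multiple of $f$ modulo $J$. Select $N$ of these points that impose independent conditions. Say they lie on components $V_1,\dots,V_N$, with repetitions allowed.

Independence of the conditions, and transversality of the resulting $f$, define a Zariski open subset of $V_1\times\dots\times V_N$. We have shown that it is non-empty. Hence it contains a tuple of regular points, and for that tuple $f$ can be taken real. □

Put $\phi(z,z')=\nabla h_m(z)^{\mathrm T}(z'-z)$.

**Lemma 11.** *In Setting B assume $\gamma\ge2$.*

(i) *If $V$ is irreducible, then $\phi\not\equiv0$ on $V\times V$. If $V',V''$ are distinct components of $V$, then $\phi\not\equiv0$ on $V'\times V''$.*

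(ii) *Let $k=3$, and let $z_1,z_2$ be regular points with $\phi(z_1,z_2)\phi(z_2,z_1)\ne0$. There is $r\in\mathcal P_3(Z)$ such that no polynomial $r+\sum'c_ih_i$, with constant $c_i$, is non-negative on $W$ near both points.*

*Proof.* (i) Fix a regular point $z$. If $\phi(z,\cdot)$ vanished on $V$, it would give a linear form in $J$. This contradicts the independence of the gradients in Setting A, and $\gamma\ge2$ in Setting B.

Distinct components occur only in Setting B. If $z\in V'$ and $\phi(z,\cdot)$ vanished on $V''$, then $V''$ would be a hyperplane through $z$. So $z$ would be a singular zero of $h$.

(ii) The line $\Lambda$ through $z_1,z_2$ contains at most three points of $Z$. Hence one of the two, say $z_2$, is the first or last of them. Choose the sign of $\lambda=\pm\phi(z_2,\cdot)$ so that $\lambda>0$ at the other points of $\Lambda\cap Z$. Put
$$r=\|x-z_1\|^2\lambda(x)+M\operatorname{dist}(x,\Lambda)^2.$$
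For $x\in Z$ near $z_2$, we have $\lambda(x)=O(\|x-z_2\|^2)$ and $\operatorname{dist}(x,\Lambda)\ge c\|x-z_2\|$ for some $c>0$. Near the other points of $\Lambda\cap Z$, both terms of $r$ are non-negative. By compactness, $r\ge0$ on $Z$ for large $M$.

Non-negativity near $z_1$ forces all $c_i=0$, by (O1). But $r(z_2)=0$, and $\nabla r(z_2)$ is a non-zero multiple of $\nabla h_m(z_2)$. So $r$ changes sign on $W$ near $z_2$. □

**Proposition 12.**

(i) *If $s=0$, then we are in Setting B, and either $k=2$, or $k=3$ and $\gamma=1$.*

(ii) *If $s\ge1$, then $s=k-1$. In Setting B it follows also that $\gamma=k$ and $S=\operatorname{conv}Z$.*

(iii) *If $s=k-1$ and $\dim V\ge2$, then $k=2$.*

*Proof.* (i) Suppose $k\ge4$. Take an affine $f$ that is transversal at a regular point, and take $r$ from (O3). For $p=f^2r$, the constants $q_i$ in (5) vanish by (O1). This contradicts (O3). If $k=3$, Lemma 11 contradicts (5) unless we are in Setting B with $\gamma=1$.

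(ii) Take $f$ and $D$ from Lemma 10. Apply (5) to $f^2r$, where $r\in\mathcal P_{k-s}(Z)$. By (O1), the $q_i$ vanish on $D$. By (4), $q_i=c_if$ on $W$. By (O2), $c_i=0$. Thus
$$f^2r\ge0\text{ on }T_0\qquad\text{for all }r\in\mathcal P_{k-s}(Z).$$
Now (O3) gives $k-s=1$. In Setting B this implies $\gamma=k$. It also shows that every affine function that is non-negative on $Z$ is non-negative on $S$.

(iii) Suppose $k\ge3$. We first find $f\in\mathbb R_{k-2}[x]$ that is transversal at some regular point of each component of $V$. This is immediate if $V$ is irreducible.

Otherwise we are in Setting B, with $n\ge3$ and at most $k$ components. By Lemma 11(i), choose one regular point $z_i$ on each so that $\phi(z_i,z_j)\ne0$ for $i\ne j$. Take a hyperplane through the first three points, or through both if there are only two. It is transversal at every $z_i$ that it contains. Through each remaining point take a transversal hyperplane that avoids the others. The product of these affine functions has the required property.

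Perturb $f$ to a generic polynomial of degree $k-2$. By Bertini's theorem, its transversal regular zeros are Zariski dense in $V\cap\{f=0\}$. Apply (5) to $f^2r$ with $r\in\mathcal P_3(Z)$. By (O1), the radicality of $J+(f)$, and (4), we have $q_i=fq_i'$ on $W$ with $\deg q_i'\le1$. Repeating this argument with (O2) gives $q_i'=c_if$ on $W$, where $c_i$ is constant and $c_i=0$ if $k\ge4$. Hence
$$r+{\sum}'c_ih_i\ge0\quad\text{on }T_0\setminus f^{-1}(0).$$
For $k\ge4$ this contradicts (O3). For $k=3$ it contradicts Lemma 11, with $z_1,z_2$ chosen outside $f^{-1}(0)$. □

### 5.4 Proof of Theorem 2

Suppose that (1) holds with $d<2k$, so that we are in Setting A. Parts (i) and (ii) of Proposition 12 give $d=2k-1$. By hypothesis, $m\le n-2$ in this case. Part (iii) then contradicts $k\ge3$. □

### 5.5 Proof of Theorem 3

Suppose that (1) holds with $d<k+\gamma$, so that we are in Setting B.

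We will twice use the following remark. If a non-zero polynomial $u$ of degree at most two vanishes on the boundary of a convex body, then the body is an ellipsoid bounded by $u=0$. Indeed, take an interior point at which, say, $u>0$. On every line through it, $u$ has a zero on each side, so $u$ is strictly concave.

**The case $s=0$.** Fix a regular point $z$, and a line $\Lambda$ through $z$ that is not tangent to $h^{-1}(0)$ there. The segment $S\cap\Lambda$ is rigid, and it is the zero set in $S$ of $\operatorname{dist}(\cdot,\Lambda)^2$. By Lemma 9(ii), the polynomials of degree at most $k$ on $\Lambda$ that vanish on $\Lambda\cap Z$ form a one-dimensional space. Therefore
$$h|_\Lambda\text{ has }k\text{ simple zeros, all in }S.\tag{6}$$

Let $k=2$, and write $h(z+v)=\nabla h(z)^{\mathrm T}v+Q(v)$. By (6),
$$\|v\|\,|\nabla h(z)^{\mathrm T}v|\le\operatorname{diam}(S)\,|Q(v)|\quad\text{for all }v.$$
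So $Q$ has no zero off a hyperplane, and is therefore semidefinite. Adding large multiples of a non-zero kernel vector to $v$ would violate the inequality, so $Q$ is definite. Thus $h^{-1}(0)$ is an ellipsoid, and it lies in $S$ by (6). This is case (a).

Otherwise Proposition 12 gives $k=3$ and $\gamma=1$, so $h=gu$ with $g$ affine. The two zeros in (6) other than $z$ are non-singular zeros of $u$. By Proposition 4 they are not interior to $S$, so they are the endpoints of $S\cap\Lambda$. Such endpoints are dense in $\partial S$, so $u$ vanishes on $\partial S$. This is case (b).

**The case $s\ge1$.** By Proposition 12, $d=2k-1$, $\gamma=k$ and $S=\operatorname{conv}Z$. If $k\ge3$, then $n=2$, and Section 6 excludes this. If $k=n=2$, Lemma 7 gives case (c).

It remains to exclude $k=2$ with $n\ge3$. Call a plane *admissible* if it contains regular points $z_1,z_2$ with $\phi(z_1,z_2)\phi(z_2,z_1)\ne0$. By Lemma 11(i), admissible planes form a non-empty open set. On such a plane $\Pi$, the zeros of $h$ near $z_1$ and $z_2$ are not all collinear. So $S\cap\Pi$ is rigid and has $\gamma=2$. By Lemma 9(ii) and the planar case, $S\cap\Pi$ is a polygon with vertices in $Z$. By Proposition 4, $h$ does not vanish identically on any of its edges.

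Suppose the smallest face of $S$ containing a point $b$ has dimension at most $n-2$. Some admissible plane through $b$ meets that face only in $b$. Then $b$ is a vertex of the section, so $h(b)=0$.

In particular, $h$ vanishes on the relative boundary of every facet of $S$. It does not vanish on a whole facet, because $\gamma=2$. So each facet is an ellipsoid of dimension at least two, and two facets share at most one point. There are countably many facets, so some admissible plane avoids all shared points.

Each edge of the resulting polygon has a relative interior point where $h\ne0$, and therefore lies in a facet. Adjacent edges lie in different facets, since the plane meets $\operatorname{int}S$. Their common vertex is a shared point, a contradiction. □

## 6 The Gaussian degree in the plane

**Proposition 13.** *If $S\subset\mathbb R^2$ is a convex body, $m=1$, $\gamma=k\ge3$ and $d=2k-1$, then (1) fails.*

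*Proof.* Assume (1), and let $C$ be the projective curve of $h$. By Proposition 12(ii), $S=\operatorname{conv}Z$. An *edge* is a segment $S\cap\ell^{-1}(0)$ of positive length, where $\ell\ne0$ is affine and non-negative on $S$. Its endpoints lie in $Z$. Every point of $\partial S\setminus Z$ is relatively interior to an edge. There are countably many edges. None lies in $C$, because every component of $C$ meets $\operatorname{int}S$.

The polynomials $f$ satisfying Lemma 10 form an open subset of $\mathbb R_{k-1}[x]$. Choose one whose projective curve $X$ has the following generic properties:

* $X$ is smooth of degree $k-1$;
* $\Gamma=X\cap C$ consists of $k(k-1)$ distinct finite points;
* $X$ meets the line at infinity in a divisor $H$ of $k-1$ distinct points;
* $X$ meets the line of each edge in $k-1$ distinct finite points outside $C$.

Let $D\subseteq\Gamma$ be the set from Lemma 10, and put $E=\Gamma\setminus D$. If $\rho$ denotes the genus of $X$, then
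$$|D|=\binom{k+1}2-1,\qquad|E|=\binom{k-1}2,\qquad\rho=\binom{k-2}2.$$
We use the Riemann–Roch and residue theorems on $X$. We also use that each rational function on $X$ with poles bounded by $dH$ is the restriction of a polynomial of degree at most $d$ [4].

**Step 1: $\Gamma\subset S$.** The set $T=X\cap S$ is rigid. Indeed, $hq\ge0$ on $T$ forces $q$ to vanish on $D$, so $q\in\mathbb Rf$.

Apply Lemma 9(ii) with $F=f^2$. Since $X$ is irreducible and $T$ contains an arc, every $p\in\mathbb R_d[x]$ that vanishes on $T\cap Z$ lies in $h\mathbb R_{k-1}[x]+f\mathbb R_k[x]$. This space has codimension
$$\binom{2k+1}2-\binom{k+1}2-\binom{k+2}2+1=k(k-1).$$
So $T\cap Z=\Gamma$, and the evaluations at $\Gamma$ are independent on $\mathbb R_d[x]$. Lemma 9(ii) now provides polynomials
$$F_z\in\mathcal P_d(T)\quad(z\in\Gamma),\qquad F_z(z)=1,\quad F_z=0\text{ on }\Gamma\setminus\{z\}.$$
Their zeros on $X$ that are interior to $S$ have even order.

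We also have the following fact:
$$\text{if }p\in\mathbb R_d[x]\text{ vanishes on }\Gamma\text{, and doubly along }X\text{ on }D\text{, then }f\mid p.\tag{7}$$
Indeed, $p=hq$ on $X$ for some $q\in\mathbb R_{k-1}[x]$, and this $q$ vanishes on $D$.

Finally, the same argument applies to $f-\epsilon$ for every small $\epsilon$ of either sign. So $S$ contains a neighbourhood in $C(\mathbb R)$ of each point of $\Gamma$.

**Step 2: $X\cap\partial S\subseteq\Gamma$.** Otherwise $X$ crosses an edge $[v,v']=S\cap\ell^{-1}(0)$ at a relative interior point $b\notin C$. The set $T\cup[v,v']$ is then rigid, since $hf$ changes sign along the edge at $b$. It is the zero set in $S$ of $f^2\ell\in\mathcal P_d(S)$.

Repeat the count of Step 1. The space $h\mathbb R_{k-1}[x]+f\ell\,\mathbb R_{k-1}[x]$ has codimension $k^2$, so the edge contains $k$ zeros of $h$. We also obtain $F\in\mathcal P_d(T\cup[v,v'])$ with $F(v)=1$ that vanishes on $\Gamma$ and at the other $k-1$ zeros on the edge.

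By (7), $F=fG$ with $\deg G\le k$. Along the edge, $G$ has double zeros at the $k-2$ inner zeros of $h$. It also vanishes at $v'$ and at $b$. This gives $2k-2>k$ zeros, contradicting $F(v)=1$.

**Step 3: $E\subset\partial S$ when $k\ge4$.** Suppose $e\in E$ is interior, and put $D^+=D\cup\{e\}$. Then
$$\deg(dH-2D^+)=k^2-4k+1>k^2-5k+4=2\rho-2.$$
By Riemann–Roch, the values and first derivatives along $X$ of some $p\in\mathbb R_d[x]$ can be prescribed freely on $D^+$. Choose $p$ with double zeros on $D$ and a simple zero at $e$. Subtracting $\sum_{z\in\Gamma\setminus D^+}p(z)F_z$ preserves these data and makes $p$ vanish on $\Gamma$. This contradicts (7).

**Step 4: $E\subset\partial S$ when $k=3$.** Suppose all six points of $\Gamma$ are interior. Then $S$ has an edge. Otherwise $\partial S\subset C$, and each of the fifteen lines through two points of $\Gamma$ would meet $C$ four times and so lie in $C$.

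Let $[v,v']=S\cap\ell^{-1}(0)$ be an edge. By Step 2 we may assume $f>0$ on it. Let $b_1,b_2$ be the two points of $X$ on its line, which are real or conjugate. Define the real functional
$$\tau(G)=\frac{G(b_1)}{h(b_1)}+\frac{G(b_2)}{h(b_2)}.$$

*Claim. If $G\in\mathbb R_3[x]$, $\tau(G)=0$, and $G\ge0$ on $[v,v']\cap Z$, then $G\ge0$ on $[v,v']$.*

By adding a small multiple of $f$, we may assume $G>0$ on $[v,v']\cap Z$. Choose $P\in\mathbb R_5[x]$ equal to $G^2/\ell$ on $\Gamma$. For fixed $\delta>0$ and small $\epsilon>0$, the polynomial
$$f^2\ell+2\epsilon fG+\epsilon^2(P+\delta)$$
is non-negative on $Z$. Near $\Gamma$, this follows by completing the square. Near $[v,v']\cap Z$, it follows from $fG>0$. On the rest of $Z$, the first term has a positive lower bound.

Apply (5) along sequences $\delta_\nu,\epsilon_\nu\downarrow0$. Write the multiplier as $2\epsilon_\nu t_\nu f+\epsilon_\nu^2q_\nu$, with $q_\nu$ in a fixed complement of $\mathbb Rf$ in $\mathbb R_2[x]$. Then
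$$f^2\ell+2\epsilon_\nu f\,(G+t_\nu h)+\epsilon_\nu^2(P+\delta_\nu+hq_\nu)\ge0\quad\text{on }S.\tag{8}$$
Restricting to $T$ and using Lemma 9(i) shows that the $q_\nu$ are bounded.

For $x\in X\cap\operatorname{int}S$ and $\theta\in\mathbb R$, choose $x_\nu\to x$ with $f(x_\nu)=\theta\epsilon_\nu$. At $x_\nu$, inequality (8) reads
$$\theta^2\ell+2\theta(G+t_\nu h)+P+\delta_\nu+hq_\nu\ge0.$$
Taking $h(x)\ne0$ and $\theta=\pm1$ shows that the $t_\nu$ are bounded. Pass to a subsequence with $t_\nu\to t$ and $q_\nu\to q$. Since $\theta$ is arbitrary,
$$\Delta=\ell\,(P+hq)-(G+th)^2\ge0\quad\text{on }X\cap\operatorname{int}S.$$

The polynomial $\Delta$ has degree at most six. It vanishes on $\Gamma$, necessarily doubly along $X$. So $\Delta/h^2$ has no poles on $X$, and it equals a constant $c\ge0$. At $b_i$ this gives
$$\big(G(b_i)/h(b_i)+t\big)^2=-c.$$
Both numbers being squared therefore have real part zero. Hence $\tau(G)+2t=0$, and $t=0$. Restrict (8) to the edge, divide by $\epsilon_\nu$, and pass to the limit. This proves the claim.

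Let $L$ be the three-dimensional space of cubics on the line of the edge that satisfy $\tau=0$. It contains all affine multiples of $f$, and it does not contain $h$.

If $[v,v']\cap Z=\{v,v'\}$, some non-zero $G\in L$ vanishes at both points. The claim, applied to $\pm G$, gives a contradiction.

Otherwise $h$ has a third zero $z$ on the edge, and evaluation at $v,z,v'$ is bijective on $L$. By the claim, the Lagrange elements for $v$ and $v'$ are non-negative on the edge, so they have double zeros at $z$. They span $\{G\in L:G(z)=0\}$. But this space contains an affine multiple of $f$ with a simple zero at $z$, a contradiction.

**Step 5: a residue count.** We now know that $X\cap\partial S=E$. Choose $a\in T\setminus\Gamma$ with $F_e(a)>0$ for all $e\in E$.

The divisor $B=dH-2D-E$ has degree $\rho-1$. By (7) it has no non-zero sections. By Riemann–Roch, no non-zero differential has divisor at least $B$, while some non-zero real differential $\omega$ has divisor at least $B-a$. Thus
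$$\operatorname{div}\omega=B-a+R,\qquad R\ge0,\quad\deg R=\rho,\quad a\notin R.$$
Normalize so that $\operatorname{Res}_a\omega=-1$. For $e\in E$, the differential $F_e\omega$ has poles only at $a$ and $e$. So $\operatorname{Res}_e\omega=F_e(a)>0$.

Let $\lambda\in\mathbb R_1[x]$ be positive on $S$, and let $H_\lambda$ be the divisor that its projective line cuts on $X$. For $\lambda=1$ this is $H$. The real differential $\eta=h^2\omega/\lambda$ has
$$\operatorname{div}\eta=E+R-a-H_\lambda.$$

Away from its zeros and poles, $\eta$ orients $X(\mathbb R)$. The orientation reverses exactly at the points of odd order, and along each circle these points are alternately *sources* and *sinks*. A real simple pole is a source exactly when its residue is positive. Each point of $E$ is a source, since there $\eta=(ct+\cdots)\,dt$ with $c>0$ in a real local parameter $t$. Consequently each of the $|E|$ open arcs between consecutive points of $E$ contains a sink.

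*The divisor $R$ has no real point outside $S$.* Suppose $y$ is such a point. By convexity we can choose $\lambda$ with $y\in H_\lambda$. After $y$ is cancelled, the total absolute multiplicity of $R-a-H_\lambda$ is at most
$$(\rho-1)+1+(k-2)=|E|.$$
Its support contains $|E|$ distinct sinks, so it consists only of simple real sinks. Then all poles of $\eta$, including $a$, have negative residues. This contradicts the residue theorem.

Now take $\lambda=1$. Outside $S$, the only real zeros or poles of $\eta$ are simple poles at the real points of $H$. Call an arc *outer* if it contains a point outside $S$, and let $o$ be the number of outer arcs. An outer arc is disjoint from $S$, because it avoids $\partial S$. Its sinks therefore belong to $H$.

By Step 1, a supporting line of $S$ at $e\in E$ is tangent to $C$. So $X$ crosses that line, and $e$ is an end of an outer arc. Hence $o\ge|E|/2$.

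Besides one point on each outer arc, $H$ has at least two further points. This is clear if $H$ has non-real points. Otherwise, since $\operatorname{Res}_a\eta<0$, some point of $H$ is a source. If it lies on an arc, that arc is outer and also contains two sinks. If it lies on a circle disjoint from $E$, that circle avoids $S$ and also contains a sink. In every case $o+2\le k-1$.

Combining the two bounds gives
$$\frac{(k-1)(k-2)}4\le k-3,\qquad\text{that is,}\qquad k^2-7k+14\le0.$$
No real $k$ satisfies this inequality. □
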